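# Bounds on the Transport Time of Quadrotor UAVs Carrying a Rigid Body on Flexible Cables That Never Pull Downward

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly $n$ quadrotors can move a rigid body of mass $m_0$ between two hanging states. Each cable has mass $m_c$ and length $L$, and consists of $N$ equal links. Thrusts are unlimited, but no link may exert a downward force on the mass at its payload end. Let $\tau^2=nm_cL/((m_0+nm_c)g)$. For the full nonlinear model with $N\ge7$, we prove that a horizontal transfer by at least $L/(200N)$ takes time at least $0.08(1-6/N)\tau$. The order is optimal when $nm_c\le m_0$ and the centroid of the attachment points is the mass center of the payload. In that case, for large $N$, every distance can be covered in time $O(\tau)$ with terminal error $O(1/N)$. The order of the minimum time is then independent of the distance, and it grows as the square root of the number of quadrotors.

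## I. INTRODUCTION

Teams of quadrotors can carry loads that are too heavy for one vehicle, and recent experiments show that they can do so in agile flight [1]. Goodarzi and Lee [2], [3] modeled a rigid payload carried by any number of quadrotors through cables with any number of links. They obtained local exponential stability of the hanging equilibrium, assuming a controllable linearization, and proposed their controller for rapid transportation. This raises the question of how rapid any controller for their model can be.

Existing results point in two directions. The link model is differentially flat for a single chain [4], and for a rigid body with three or more suitably attached cables [5]. Flatness places no lower limit on the duration of a maneuver. On the other hand, Petit and Rouchon [6] showed that a rest-to-rest transfer of a linearized continuous chain takes twice the transit time of a wave. Their planning method was extended to a rigid body on several linearized ropes in [7]. For the linear chain without a load, Krstic [8] recently assigned arbitrary decay rates and noted that the overshoot must grow exponentially with the rate.

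These linear limits assume a fixed tension, whereas quadrotors control the tension. They can raise the wave speed by climbing, by pulling against each other, or by shifting the load among the cables. They can also drive a cable from below by tilting the payload. Moreover, a chain of rigid links has no finite propagation speed.

The first contribution of this paper is a lower bound that allows for all of these effects. It holds for the nonlinear model of [2] with identical cables of $N\ge7$ equal links, for every rigid payload and all inputs. The only restriction on the motion is a sign condition on the vertical link forces. To our knowledge, no bound independent of both the thrust and the number of links was known for this model.

The second contribution is a maneuver that attains the bound up to an absolute constant as $N\to\infty$, when the cables together weigh no more than the payload. It does so for every distance if the attachment points are centered at the mass center, and for short distances for a wider class that includes the payload of [2].

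Section II formulates the problem, and Section III gives the lower bound. Sections IV and V construct the maneuver, and Section VI evaluates the bounds. Proofs are in the Appendix.

## II. PROBLEM FORMULATION

### A. Equations of Motion

The axis $e_3$ points downward. The payload has mass $m_0$, inertia $J_0$, position $x_0$ and attitude $R_0\in\mathsf{SO}(3)$. Every link has length $l=L/N$ and a mass $m=m_c/N$ at its payload end. The $i$-th quadrotor has mass $m_i$ and position $x_{i0}$. The link masses are at $x_{ij}=x_{i,j-1}+lq_{ij}$ with $q_{ij}\in\mathsf S^2$, and $x_{iN}=x_0+R_0\rho_i$.

Let $\sigma_{ij}$ be the tension of a link, and let $F_{ij}=\sigma_{ij}q_{ij}$. In Newton–Euler form, the model of [2] is

$$m_i(\ddot x_{i0}-ge_3)=u_i+F_{i1},\qquad u_i=-f_iR_ie_3,\qquad J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=M_i,\tag{1}$$

$$m(\ddot x_{ij}-ge_3)=F_{i,j+1}-F_{ij},\qquad 1\le j\le N-1,\tag{2}$$

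$$m_0(\ddot x_0-ge_3)=-\sum_iP_i,\qquad J_0\dot\Omega_0+\Omega_0\times J_0\Omega_0=-\sum_i\rho_i\times R_0^TP_i,\tag{3}$$

where $P_i=F_{iN}+m(\ddot x_{iN}-ge_3)$, and $\dot R_i=R_i\hat\Omega_i$ for $0\le i\le n$. The thrusts $f_i$ and moments $M_i$ are arbitrary integrable functions. As in [2], collisions are not modeled. Taking differences in (2) gives

$$ml\,\ddot q_{ij}=F_{i,j+1}-2F_{ij}+F_{i,j-1},\qquad 2\le j\le N-1.\tag{4}$$

### B. Minimum Transport Time

The *hanging state at $x$* has $x_0=x$, $R_0=R_i=I$, $q_{ij}=e_3$ and zero velocities. A motion is *suspended* if

$$F_{ij}\cdot e_3\ge0\quad\text{for all }i,j\text{ and almost all }t.\tag{5}$$

This holds whenever the links are in tension and within $90^\circ$ of the hanging direction. It permits horizontal cables and arbitrarily large tensions.

Fix $m_c$, $L$ and $d>0$, and take $e_1$ along the horizontal direction of travel. Call $T$ *feasible* if, for every large $N$, there is a suspended motion on $[0,T]$ from the hanging state at $0$ whose terminal error from the hanging state at $de_1$ tends to zero as $N\to\infty$. The terminal error is the largest error in any position, link direction or attitude, or in its rate. Let $T^*(d)$ be the infimum of the feasible times, and define

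$$\tau=\sqrt{\frac{n\,m_cL}{(m_0+nm_c)\,g}}.\tag{6}$$

## III. LOWER BOUND FOR THE FULL DYNAMIC MODEL

Let $K=\lfloor(N-1)/2\rfloor$. We call $x_{i,K+1}$ the *middle mass* of the $i$-th cable.

**Proposition 1.** Let $N\ge7$, and consider a suspended motion starting from a hanging state. Suppose that at time $T$ every middle mass is displaced horizontally by at least $l/200$, and that $x_0$ and all link masses have speed at most $v$. Then

$$T\Big(T+\frac vg\Big)\ge(0.08)^2\Big(1-\frac6N\Big)^2\tau^2.\tag{7}$$

In particular, $T^*(d)\ge0.08\,\tau$ for every $d>0$ and every rigid payload.

*Proof:* See Appendix A. ∎

The proof shows that moving the middle of a cable within time $T$ requires a vertical impulse of order $m_cL/T$ through that cable, regardless of how its two ends are driven. All $n$ cables draw on a total impulse that is fixed by the weight they carry.

This also limits the decay rate that any feedback can achieve. Let $\mathcal E(t)$ be the largest value of $|x-x_d|+\tau|\dot x|$ over $x_0$ and the link masses, where $x_d$ is the corresponding position in the hanging state at $de_1$.

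**Proposition 2.** Let $N\ge30$ and $l/100\le d\le g\tau^2/10$. If a suspended motion from the hanging state at $0$ satisfies $\mathcal E(t)\le\Gamma e^{-\kappa t}\mathcal E(0)$ for all $t\ge0$, then $\Gamma\ge\frac12e^{\kappa\tau/25}$.

*Proof:* See Appendix B. ∎

## IV. MANEUVER DESIGN FOR A CONTINUOUS CABLE MODEL

### A. Assumptions and Units

For the upper bound, we assume that there are numbers $\zeta_i$ such that

$$nm_c\le m_0,\qquad\sum_i\rho_i\times e_3=0,\qquad\sum_i\zeta_i=0,\qquad\sum_i\rho_i\times(\zeta_ie_3-e_1)=0.\tag{8}$$

The second condition says that equal load sharing, as used in [2], is an equilibrium. The $\zeta_i$ describe the load shift that keeps an accelerating payload level. Given the second condition, they exist whenever the horizontal projections of the $\rho_i$ are not collinear. Let $\zeta=\max_i|\zeta_i|$. If $\sum_i\rho_i=0$, we may take $\zeta=0$, for any $n\ge1$.

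Put $\beta=nm_c/m_0\le1$ and $\tau_0=\tau\sqrt{1+\beta}$. In the construction we use the units $L$, $m_c$ and $\tau_0$. Gravity then equals $\beta$, the payload has mass $n/\beta$, and each link has mass and length $h=1/N$. The symbols $T$ and $d$ keep their physical units.

### B. Reference Motion

Let the payload accelerate at $\beta a(t)e_1$, and set $A=e_3-ae_1$. Let $s\in[0,1]$ be arc length measured from the payload. For each cable we seek a force $\Phi_i(s,t)$ satisfying

$$\partial_t^2\frac{\Phi_i}{|\Phi_i|}=\partial_s^2\Phi_i,\qquad\Phi_i(0,t)=\lambda A+\zeta_iae_3,\qquad\partial_s\Phi_i(0,t)=\beta A.\tag{9}$$

This is the continuous form of (4). The parameter $\lambda$ will account for half of the lowest link mass. Integrating a cable equation from the load end is a known planning method [4], [9]. The additional task here is to preserve (5) when the cables become nearly horizontal.

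**Proposition 3.** Assume (8). There is an absolute constant $C_0$ such that, for every $d>0$, there are a time

$$T\le C_0\big(\tau+\sqrt{\zeta d/g}\big)\tag{10}$$

and a smooth function $a$ on $[0,T/\tau_0]$ with the following properties.

1. The acceleration $\beta ae_1$ moves the payload from rest to rest through the distance $d$.
2. For each $\lambda\in[1,3/2]$, problem (9) has a smooth solution with $\Phi_i\cdot e_3\ge1/2$. Each of its derivatives is bounded uniformly in $\lambda$.
3. Near the initial and final times, $a=0$ and $\Phi_i=(\lambda+\beta s)e_3$.

For sufficiently small $d$, one can take $T\le2.35\,\tau$.

*Proof:* See Appendix C. ∎

When $\zeta=0$, the distance drops out of (10) for the following reason. A large acceleration $a$ shortens the response time of a cable by the factor $|a|^{-1/2}$. The acceleration can therefore be doubled repeatedly, over intervals whose lengths have a finite sum.

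## V. MANEUVER DESIGN FOR THE FULL DYNAMIC MODEL

We now let each quadrotor impose the force $\Phi_i(1-h/2,t)$ on its top link. The other links and the payload then follow the reference motion closely.

**Proposition 4.** Assume (8), and let $d$ and $T$ be as in Proposition 3. For every large $N$, there are smooth inputs $f_i>0$ and $M_i$ that steer (1)–(3) in time $T$ from the hanging state at $0$ to the hanging state at $de_1$, with terminal error $O(1/N)$. Throughout the motion, $\sigma_{ij}>0$ and $q_{ij}\cdot e_3>0$. Consequently,

$$0.08\,\tau\le T^*(d)\le C_0\big(\tau+\sqrt{\zeta d/g}\big),\tag{11}$$

and $T^*(d)\le2.35\,\tau$ for sufficiently small $d$.

*Proof:* See Appendix D. ∎

In particular, if $\sum_i\rho_i=0$ and $nm_c\le m_0$, then for every $d>0$,

$$0.05\sqrt{\frac{n\,m_cL}{m_0g}}\le T^*(d)\le C_0\sqrt{\frac{n\,m_cL}{m_0g}}.\tag{12}$$

The maneuver is open loop, and its thrust is not bounded uniformly in $d$. We do not determine the best constants, or whether the last term of (11) is necessary when $\zeta>0$.

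## VI. NUMERICAL EXAMPLE

The first example of [2] has $n=4$, $m_0=0.5$ kg, $m_c=0.05$ kg, $L=0.75$ m and $\rho_i=(\pm0.3,\pm0.4,-0.1)$ m. Condition (8) holds with $\zeta_i=\pm1/3$, and (6) gives $\tau\approx0.148$ s. For sufficiently short transfers, $T^*(d)$ therefore lies between $0.011$ s and $0.35$ s. These figures concern refinements of that cable, since its five-link version is below the range of Proposition 1.

## APPENDIX

### A. Proof for Proposition 1

We use exponential weights, as in propagation bounds for lattices [10], [11]. Those bounds do not apply directly, because the couplings here are unknown tensions with no a priori bound. Steps 2 and 3 deal with this.

*1) Comparison functions.* Fix a cable, drop the index $i$, and renumber its first $2K+1$ links as $j=-K,\dots,K$. Then (4) holds for $|j|\le K-1$, and the middle mass joins links $0$ and $1$. Let $\theta_j$ be the angle between $q_j$ and $e_3$, and let $p_j$ be the horizontal part of $q_j$. Define

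$$V_j=F_j\cdot e_3\ge0,\qquad\nu=\frac{V_0}{ml},\qquad\mathcal I=\int_0^TV_0\,dt.$$

We claim that

$$T\mathcal I\ge(0.08)^2(1-6/N)^2m_cL.\tag{13}$$

Let $\ddot\varphi=100\nu\varphi$ with $\varphi(0)=1$ and $\dot\varphi(0)=0$. The function $w=\dot\varphi/\varphi\ge0$ satisfies $\dot w+w^2=100\nu$, so $\int_0^Tw^2\le100\,\mathcal I/(ml)$. By the Cauchy–Schwarz inequality,

$$\ln\varphi(T)\le10\sqrt{T\mathcal I/(ml)}.$$

If $\varphi(T)>5^{K-2}$, then (13) follows, since $K-2\ge(N-6)/2$ and $(\ln5)/20>0.08$. We therefore assume $\varphi(T)\le5^{K-2}$ and show that the middle mass moves by less than $l/200$.

Put $b_j=\frac12\,5^{|j|-K}\varphi$. *Stage $k$* is the time interval on which $1/10\le b_k\le1/2$. The stages $k=K-1,\dots,2$ are consecutive and cover $[0,T]$, although the later ones may be empty. Consider the conditions

$$\theta_j<\pi/2,\qquad|p_j|\le b_j,\qquad|\dot p_j|\le\dot b_j\qquad\text{for }|j|\le k.\tag{$H_k$}$$

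Condition $(H_{K-1})$ holds at $t=0$. We assume $(H_k)$ at the start of stage $k$ and prove $(H_{k-1})$ throughout that stage.

*2) The two outer links.* Define

$$Z=\sum_{|j|\le k}(k+1-|j|)(1-\cos\theta_j).$$

Summing the vertical component of (4) by parts gives

$$ml\,\ddot Z=2V_0-V_{k+1}-V_{-k-1}.$$

By (5), $\ddot Z\le2\nu$. Since $\ddot b_k=100\nu b_k\ge10\nu$, we have $\ddot Z\le\ddot b_k/4$.

At the start of the stage, $b_k=1/10$ and $1-\cos\theta_j\le b_j^2$. The derivative of $1-\cos\theta_j$ there is $p_j\cdot\dot p_j/\cos\theta_j\le1.01\,b_j\dot b_j$. Also,

$$\sum_{|j|\le k}(k+1-|j|)\,25^{|j|-k}\le2(25/24)^2<2.2.$$

Hence $Z\le b_k/4$ and $\dot Z\le\dot b_k/4$ at the start, and so $Z\le b_k/4\le1/8$ throughout the stage. It follows that $\cos\theta_{\pm k}\ge7/8$, which gives

$$\theta_{\pm k}<0.51,\qquad|p_{\pm k}|\le\tfrac12\le25\,b_{k-1}.\tag{14}$$

*3) Bound on the tensions.* Consider an initial part of the stage on which

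$$\theta_j\le0.55\cdot5^{|j|-k}\qquad\text{for }|j|\le k.\tag{15}$$

These inequalities are strict at the start. By (5) and (15), $\sigma_j\ge0$ for $|j|\le k$. Taking the dot product of (4) with $q_j$ gives

$$\sigma_{j+1}\,q_j\cdot q_{j+1}+\sigma_{j-1}\,q_j\cdot q_{j-1}=2\sigma_j-ml|\dot q_j|^2\le2\sigma_j.$$

For $|j|<k$, the angle from $q_j$ to either neighbor is at most $0.66\cdot5^{|j|+1-k}$. The function $(\sec x-1)/x^2$ is increasing, and $2(\sec0.66-1)<0.54$. Therefore

$$\sigma_{j+1}+\sigma_{j-1}\le(2+\gamma_{|j|})\sigma_j,\qquad\gamma_j=0.54\cdot25^{j+1-k}.$$

Let $S_j=\sigma_j+\sigma_{-j}$. Then $S_1-S_0\le\gamma_0S_0$, and $S_{j+1}-2S_j+S_{j-1}\le\gamma_jS_j$ for $1\le j<k$. Summing twice,

$$S_j\le S_0+\sum_{r=0}^{j-1}(k-r)\gamma_rS_r\qquad\text{for }j\le k.$$

The discrete Gronwall inequality gives $S_j\le S_0\exp(0.54(25/24)^2)<1.798\,S_0$, unless $S_0=0$, in which case all $S_j$ vanish. As $k\ge2$, we have $\theta_0\le0.022$. Since $S_0=2V_0/\cos\theta_0$, we conclude that

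$$0\le\sigma_j\le3.6\,ml\,\nu\qquad\text{for }|j|\le k.\tag{16}$$

*4) The inner links.* By (16) and the horizontal component of (4),

$$|\ddot p_j|\le3.6\,\nu\,(|p_{j-1}|+2|p_j|+|p_{j+1}|),\qquad|j|<k.$$

Replace $|p_{\pm k}|$ by the bound $25b_{k-1}$ from (14). The functions $b_j$, $|j|<k$, are a supersolution of the resulting system, because $3.6(25+2+1/5)<100$. All coefficients are nonnegative. Integrating twice and comparing the Volterra inequalities therefore gives $|p_j|\le b_j$ and $|\dot p_j|\le\dot b_j$ for $|j|<k$.

By convexity of the arcsine, $\theta_j\le(\pi/6)5^{|j|-k}$ for $|j|<k$. Together with (14), this improves every inequality in (15) strictly. By continuity, (15), (16) and $(H_{k-1})$ hold on the whole stage. This completes the induction.

By (2), the horizontal acceleration of the middle mass is at most $3.6\,l\nu(b_0+b_1)=0.216\,l\,\ddot b_0$ on $[0,T]$. Its horizontal displacement is thus at most $0.216\,l\,b_0(T)\le0.216\,l/50<l/200$. This contradicts the hypothesis and proves (13).

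*5) Sum over the cables.* Consider the payload together with the middle masses and all link masses between them and the payload. Their total mass is at most $m_0+nm_c$. The external forces on this system are gravity and the forces of the $n$ central links. Its vertical momentum balance gives

$$\sum_i\mathcal I_i\le(m_0+nm_c)(gT+v).$$

Adding (13) over the cables yields (7). For a feasible $T$, the displacement hypothesis holds for large $N$ and $v\to0$, so $T\ge0.08\,\tau$.

### B. Proof for Proposition 2

Let $T=\tau/25$ and suppose that $\mathcal E(T)<d/2$. Then each middle mass has moved horizontally by more than $d/2\ge l/200$, and we may take $v=g\tau/20$. The left side of (7) equals $0.0036\,\tau^2$, while the right side exceeds $0.004\,\tau^2$. This is a contradiction, so $\mathcal E(T)\ge d/2=\mathcal E(0)/2$, and the claim follows.

### C. Proof for Proposition 3

In this proof, $C$ and the constants in $O(\cdot)$ are absolute.

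*1) Hyperbolic form.* Write $\Phi_i=\sigma(\cos\theta\,e_3+\sin\theta\,e_1)$, and let $X=\theta_t$, $Y=\theta_s$, $S=\sigma_s$. Then (9) becomes

$$\theta_s=Y,\quad X_s=Y_t,\quad\sigma Y_s=X_t-2SY,\quad\sigma_s=S,\quad S_s=\sigma Y^2-X^2.\tag{17}$$

For $\sigma>0$, this is a symmetric hyperbolic system with $s$ as the evolution variable. Its characteristic slopes $dt/ds$ are $0$ and $\pm\sigma^{-1/2}$. It preserves the relation $X=\theta_t$.

We use two standard facts about such systems [12], [13, Ch. 2].

- A smooth, compactly supported, $H^3$-small perturbation of the data of a $t$-independent solution gives a smooth local solution. While the perturbation stays in a fixed small ball of $H^3$, the solution continues, and each of its Sobolev norms grows by at most a bounded factor over bounded intervals of $s$. Hence data of size $O(\delta)$ in $H^3$, with $\delta$ small, give a perturbation of size $O(\delta)$ on $0\le s\le1$.
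- Two smooth solutions with the same data on an interval agree on the domain of determinacy of that interval, computed from either solution.

*2) Slowly varying accelerations.* Let $a$ be smooth with compact support, and let $r=\sqrt{1+a^2}$. Suppose that, for a small absolute constant $\delta$,

$$|a^{(j)}|\le\delta r^{1+j/2}\ \ (1\le j\le4),\qquad\zeta|a^{(j)}|\le\delta r^{j/2}\ \ (0\le j\le4).\tag{18}$$

We show that property 2 holds.

Fix $t_0$ and put $r_0=r(t_0)$. The substitution $t=t_0+t'/\sqrt{r_0}$, $\sigma=r_0\sigma'$ leaves the form of (17) unchanged. By (18), $|\frac{d}{dt}r^{-1/2}|\le\delta/2$, so $r/r_0=1+O(\delta)$ for $|t'|\le4$. On this interval, $(A-A(t_0))/r_0$ and $\zeta_ia$ are $O(\delta)$ in $C^4$ as functions of $t'$.

The data of (17) are therefore within $O(\delta)$, in $C^3$, of those of the straight solution with direction $A(t_0)/r_0$ and tension $\sigma'=\lambda+\beta s$. Cut off the difference between $|t'|=3$ and $|t'|=4$. Step 1 gives a smooth solution for $0\le s\le1$ that stays within $O(\delta)$ of the straight solution in $H^3\subset C^2$.

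Its characteristic slopes are at most $1+O(\delta)$ in absolute value, so the cutoff has no effect on the trapezoid $|t'|\le3-2s$. If the trapezoids of two base points meet, their values of $r$ have ratio $1+O(\delta)$, and the two solutions agree on the overlap by local uniqueness. They combine into one smooth solution of (9). For fixed $a$, the Sobolev estimates bound each derivative uniformly in $\lambda$. At distance more than $3$ from the support of $a$, the solution is $(\lambda+\beta s)e_3$.

It remains to bound the vertical force. By (9), the unscaled quantity $U=\Phi_i\cdot e_3-\lambda-\beta s$ satisfies the linear equation

$$U_{ss}=(U/\sigma')_{t't'}+(\lambda+\beta s)(1/\sigma')_{t't'},\qquad U|_{s=0}=\zeta_ia,\qquad U_s|_{s=0}=0.$$

The coefficient $1/\sigma'$ is bounded above and away from zero. Its $s$-derivative and its first two $t'$-derivatives are bounded. The source is $O(\delta)$ uniformly, and the data are $O(\delta)$ in $C^1$. The energy estimate on the trapezoid gives $U=O(\delta)$ in $H^1$ on each cross-section, and hence pointwise. Thus $\Phi_i\cdot e_3\ge1/2$ for small $\delta$.

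*3) Choice of the acceleration.* Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Fix a smooth $\psi:\mathbb R\to(0,1]$ with $\psi(x)=1$ for $x\le0$ and $\psi(x)=x^{-2}$ for $x\ge2$. For $p>0$, let

$$w_p(t)=p\,\psi\big(\sqrt p\,(|t|-\tfrac14)\big),\qquad\alpha_p=\chi w_p.$$

For $j\le4$ we have $|\psi^{(j)}|\le C\psi^{1+j/2}$, and so $|w_p^{(j)}|\le Cw_p^{1+j/2}$. Also, $w_p\le p$ everywhere and $w_p\le C$ for $|t|\ge1/2$. For $\Lambda\ge1$, the function

$$a(t)=\alpha_p(t/\Lambda-1)-\alpha_p(t/\Lambda-3)$$

therefore satisfies

$$|a^{(j)}|\le C\Lambda^{-j}\min(p,r)\,r^{j/2},\qquad0\le j\le4.\tag{19}$$

It is supported in $[0,4\Lambda]$ and has zero mean. Its double integral over that interval is $2\Lambda^2\int\alpha_p\ge\Lambda^2p$. This quantity is continuous in $p$ and takes every positive value.

Let $\bar d=d/(g\tau_0^2)$ and $\Lambda=\Lambda_0(1+\sqrt{\zeta\bar d})$, and choose $p$ so that the double integral equals $\bar d$. This gives property 1. Since $\zeta p\le\zeta\bar d/\Lambda^2\le\Lambda_0^{-2}$, inequality (19) implies (18) for a large absolute constant $\Lambda_0$. Use the time interval $[-4,4\Lambda+4]$, shifted to start at zero. Then property 3 holds, and $T=(4\Lambda+8)\tau_0$ satisfies (10), because $\tau_0\le\sqrt2\,\tau$.

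*4) Short distances.* Let $\epsilon=10^{-3}$. Fix a smooth $a_*$ supported in $[0,\epsilon]$, with zero mean and double integral $1$. For small $d$, the function $a=\bar d\,a_*$ satisfies (18). By local uniqueness, $\Phi_i=(\lambda+\beta s)e_3$ whenever the distance from $t$ to $[0,\epsilon]$ exceeds

$$\int_0^1\frac{ds}{\sqrt{1+\beta s}}=\frac2{1+\sqrt{1+\beta}}.$$

We may thus take

$$T=\Big(\frac4{1+\sqrt{1+\beta}}+3\epsilon\Big)\sqrt{1+\beta}\;\tau\le2.35\,\tau.$$

### D. Proof for Proposition 4

We combine consistency with linear stability, in the manner of Strang [14]. Convergence of a chain to a string with one fixed and one free end was proved by Preston [15], whose tension identity appears as (21) below. Constants may now depend on everything except $N$.

*1) Discrete equations.* Number the links of each cable upward, $k=1,\dots,N$, and suppress $i$. Define

$$Dy_k=\frac{y_{k+1}-y_k}h\ \ (k\ge1),\qquad Dy_0=0,\qquad\Delta y_k=\frac{Dy_k-Dy_{k-1}}h.$$

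Let $\langle y,z\rangle=h\sum_i\sum_{k=1}^{N-1}y_k\cdot z_k$, with norm $\|\cdot\|$. If $z_N=0$, then $\langle\Delta y,z\rangle=-\langle Dy,Dz\rangle$ and $\max|z_k|\le\|Dz\|$.

Let $\iota$ equal $1/h$ at $k=1$ and zero elsewhere. We say that a grid function is $\mathcal O(\varepsilon)$ if it has the form $y+\iota y'$ with $\|y\|+|y'|\le C\varepsilon$. Multiplication by a bounded grid function preserves this property.

Let $G$ be $\beta e_3$ minus the acceleration of the attachment point. By (2) and (3),

$$\ddot q=\Delta F-\iota G\quad(1\le k\le N-1),\qquad G=W(R_0)F_1+c(R_0,\Omega_0).\tag{20}$$

In the second equation, $G$ and $F_1$ are stacked over the cables. The matrix $W$ is the inverse inertia, seen at the attachment points, of the rigid body formed by the payload and the $n$ lowest link masses. It is symmetric and positive semidefinite. The functions $W$, $c$ and $\dot\Omega_0(R_0,\Omega_0,F_1)$ are smooth, with local bounds that are uniform in $N$. Since $|q_k|=1$,

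$$q_k\cdot\Delta(\sigma q)_k=\Delta\sigma_k-\tfrac12\big(\sigma_{k+1}|Dq_k|^2+\sigma_{k-1}|Dq_{k-1}|^2\big).\tag{21}$$

*2) Consistency.* Take $\lambda=1+\beta h/2$, and let $\bar F_k=\bar\sigma_k\bar q_k=\Phi_i((k-\frac12)h,t)$. At $R_0=I$ and $\Omega_0=0$, conditions (3) and (8) show that the forces $(1+\beta h)A+\zeta_iae_3$ produce $G=\beta A$ and $\dot\Omega_0=0$. By (9), they differ from $\bar F_1$ by $O(h^2)$. Taylor expansion also gives

$$\ddot{\bar q}=\Delta\bar F-\iota\beta A+\mathcal O(h^2).\tag{22}$$

The differences $D\bar q$ and $D\bar\sigma$ are bounded, and $\Delta\bar q$ and $\Delta\bar\sigma$ are $\mathcal O(1)$.

Prescribe $q_N=\bar q_N$ and $\sigma_N=\bar\sigma_N$. The other tensions are determined by $q\cdot\ddot q=-|\dot q|^2$. With $\eta=\sigma-\bar\sigma$, so that $\eta_N=0$, this is a linear system whose operator is

$$\mathcal L\eta=-q\cdot\big(\Delta(\eta q)-\iota W(\eta q)_1\big).$$

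For every configuration,

$$\langle\mathcal L\eta,\eta\rangle=\|D(\eta q)\|^2+(\eta q)_1^TW(\eta q)_1\ge\max|\eta_k|^2.\tag{23}$$

Thus (20) and (3) form a smooth ordinary differential equation. We solve it from the hanging state.

*3) Error dynamics.* Let $z=q-\bar q$, and define

$$E_z^2=\|\dot z\|^2+\|Dz\|^2,\qquad E=E_z+|R_0-I|+|\Omega_0|+h^2.$$

Work on an initial interval on which $E\le h$. There $\max|z_k|\le E$, the quantities $|\dot z_k|$ and $|Dz_k|$ are at most $E/\sqrt h\le1$, and $\|\Delta z\|\le2$.

The tension equation reads

$$\mathcal L\eta=|\dot q|^2+q\cdot\big(\Delta(\bar\sigma q)-\iota(W(\bar\sigma q)_1+c)\big).$$

By (21), $q\cdot\Delta(\bar\sigma q)=\bar q\cdot\Delta\bar F+\mathcal O(E)$. By Step 2, $W(\bar\sigma q)_1+c=\beta A+O(E)$. Taking the dot product of (22) with $\bar q$ now shows that $\mathcal L\eta=\mathcal O(E)$. Hence (23) gives

$$\max|\eta_k|\le CE,\qquad|G-\beta A|+|\dot\Omega_0|\le CE.\tag{24}$$

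Applying (21) to the actual and reference tension equations gives $\Delta\eta=\mathcal O(E)$. Summing from $k=1$ gives $\max|D\eta_k|\le CE$.

Subtract (22) from (20), and apply to $F-\bar F=\bar\sigma z+\eta q$ the product rule

$$\Delta(ab)_k=a_k\Delta b_k+b_k\Delta a_k+Da_kDb_k+Da_{k-1}Db_{k-1}.$$

Since $Dq$ is bounded and $\Delta q=\mathcal O(1)$, we obtain

$$\ddot z=\bar\sigma\Delta z+y+\iota y',\qquad\|y\|+|y'|\le CE,\qquad z_N=0.\tag{25}$$

*4) Stability.* Fix $t_1$ in this interval. Let $\xi$ solve $\ddot\xi=\bar\sigma\Delta\xi$ with $\xi_N=0$, and with the same values and velocities as $z$ at $t_1$. We have $\bar\sigma\ge1/2$, and both $\bar\sigma$ and its time derivative are bounded. The energy $\langle\dot\xi/\bar\sigma,\dot\xi\rangle+\|D\xi\|^2$ is therefore at most $CE_z(t_1)^2$ on $[0,t_1]$.

To bound $\dot\xi_1$, we use a discrete multiplier as in [16]. On each cable, put $v_k=\dot\xi_k$, $w_k=D\xi_k$ and $\mu_k=1-(k+1)h$, and let

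$$Q=h\sum_{k=1}^{N-2}\mu_k(v_k+v_{k+1})\cdot w_k.$$

Then $|Q|\le CE_z(t_1)^2$, and

$$\dot Q=\sum_{k=1}^{N-2}\mu_k\Big[|v_{k+1}|^2-|v_k|^2+\bar\sigma_{k+1}w_k\cdot w_{k+1}-\bar\sigma_kw_{k-1}\cdot w_k+(\bar\sigma_k-\bar\sigma_{k+1})|w_k|^2\Big].$$

Here $w_0=0$, $\mu_{N-1}=0$, and the increments of $\mu$ and $\bar\sigma$ are $O(h)$. Summation by parts gives $\dot Q=-\mu_1|v_1|^2+O(E_z(t_1)^2)$. Hence

$$\int_0^{t_1}|\dot\xi_1|^2dt\le CE_z(t_1)^2.\tag{26}$$

Now let $B=\langle\dot z/\bar\sigma,\dot\xi\rangle+\langle Dz,D\xi\rangle$. Then $B(0)=0$ and $B(t_1)\ge E_z(t_1)^2/C$. By (25),

$$\dot B=\big\langle\dot z\,\partial_t(1/\bar\sigma)+y/\bar\sigma,\ \dot\xi\big\rangle+\sum_iy'\cdot\dot\xi_1/\bar\sigma_1.$$

Integrating and using (26) gives $E_z(t_1)^2\le C\int_0^{t_1}E^2$. Together with (24), this yields

$$E(t_1)^2\le Ch^4+C\int_0^{t_1}E^2\,dt.$$

By Gronwall's inequality, $E\le Ch^2$. For large $N$ this improves $E\le h$ strictly, so the solution and the estimate extend to the whole maneuver.

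The reference values $\bar\sigma_k$ and $\bar q_k\cdot e_3$ have positive lower bounds independent of $N$. Hence $\sigma_k>0$ and $q_k\cdot e_3>0$ for large $N$. By (24), the attachment points follow the planned translation within $O(h^2)$ in position and velocity. All terminal errors, apart from the quadrotor attitudes and their rates, are therefore $O(h)$.

*5) Quadrotor inputs.* By (1), this motion is produced by the smooth forces

$$u_i=-F_N-m_i(DF_{N-1}+h\ddot q_N).$$

They equal the hovering forces near the initial time and are within $O(h)$ of them at the final time.

For fixed $N$, the motion and the tensions depend continuously on the $u_i$ in the uniform norm. A smooth curve in $\mathbb R^3$ can be moved off the origin by an arbitrarily small perturbation. We may thus make each $u_i$ nowhere zero and constant near the final time, without changing it near the initial time. A small enough perturbation preserves the strict inequalities and the $O(h)$ terminal error.

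Lift $-u_i/|u_i|$ to a smooth curve $R_i$ in $\mathsf{SO}(3)$ with $R_ie_3=-u_i/|u_i|$. By rotating about the third body axis, arrange that $R_i=I$ near the initial time, and that $R_i$ is constant and within $O(h)$ of $I$ near the final time. Set $f_i=|u_i|$ and define $M_i$ by (1). These are the required inputs, and (11) follows from Propositions 1 and 3.
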